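\documentclass[12pt]{article}
\usepackage[a4paper, left=2cm, right=2cm, bottom=3cm, top=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Int}{Int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fk}{\mathfrak{k}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fs}{\mathfrak{s}}
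\newcommand{\fq}{\mathfrak{q}}
\newcommand{\fsl}{\mathfrak{sl}}
\newcommand{\fso}{\mathfrak{so}}

\begin{document}
\title{Pathological sampling of linear systems on solvable, compact and semisimple Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sampling a linear control system on a connected Lie group with period $T$ produces a discrete-time linear system. We call $T$ pathological if the first system satisfies the Lie algebra rank condition and the second is not accessible. On a solvable group, we show that the pathological periods of a system satisfying the rank condition are those of its abelianization. On a compact group there are none. A semisimple group carries no system with a pathological period if, and only if, each simple ideal of its Lie algebra is compact, $\fsl(2,\R)$ or $\fsl(2,\C)$. It carries a controllable single-input system whose sampled version is $g_{k+1}=g_k$ if, and only if, no simple ideal is compact or isomorphic to $\fso(n,1)$.
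\end{abstract}

\section{Introduction}

A control system evolving in continuous time is often driven by a device that holds the input constant on consecutive intervals of a fixed length $T>0$. Observed at the multiples of $T$, it becomes a discrete-time system. Two basic properties can be lost in this passage. One is controllability, the possibility of joining any two states. The other is accessibility, which only asks that the reachable sets have interior points.

We study this loss for the linear systems of Ayala and Tirao \cite{AT} on a connected Lie group $G$ with Lie algebra $\fg$:
\begin{equation}\label{cont}
\dot g=\mathcal X(g)+(Bu)^R(g),\qquad u\in U .
\end{equation}
Here the flow $\varphi_t$ of $\mathcal X$ consists of automorphisms of $G$, the map $B:\R^m\to\fg$ is linear, $Y^R$ is the right-invariant field defined by $Y$, and $U$ is a compact convex neighborhood of $0\in\R^m$. Write $d(\varphi_t)_e=e^{t\D}$, and let $\fl$ be the smallest $\D$-invariant subalgebra containing $\im B$. The system satisfies the \emph{Lie algebra rank condition} (LARC) if $\fl=\fg$. It satisfies the stronger \emph{ad-rank condition} if the vectors $\D^jBu$ span $\fg$.

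Sampling (\ref{cont}) with period $T$ gives
\begin{equation}\label{disc}
g_{k+1}=F(u_k)\,\varphi_T(g_k),\qquad u_k\in U,
\end{equation}
where $F(u)$ is the point reached from $e$ at time $T$ with the constant control $u$. This is a discrete-time linear system in the sense of Colonius, Cossich and Santana \cite{CCS}. Controllability of such systems is studied in \cite{ACCS,CSC}. Cavalheiro, Santana and Viscovini \cite{CSV} attached a subalgebra to each of them and proved that accessibility holds exactly when this subalgebra is $\fg$. For the system (\ref{disc}) we denote it by $\fh_T$. It is the discrete counterpart of $\fl$, and our question is whether the two agree: \emph{on which groups does $\fl=\fg$ imply $\fh_T=\fg$ for every $T$?}

The implication fails on $\R^2$, for the harmonic oscillator sampled at its own period. On $\R^n$, Kalman, Ho and Narendra \cite{KHN} showed that it holds when $T$ avoids resonances between the eigenvalues of the drift. For nonlinear systems, preservation of accessibility under sufficiently fast sampling is treated by Sontag and Sussmann \cite{SS} and by Jakubczyk and Sontag \cite{JS}. Sontag \cite{S86,S88} extended the criterion of \cite{KHN} to bilinear systems, again as a sufficient condition on the spectrum of the drift. In the results on sampled quantum systems recalled by Albertini and Ticozzi \cite{AlT}, the period may depend on the states to be joined. As far as we know, the question above, in which $T$ is fixed and may be resonant, has not been treated.

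The subalgebra of \cite{CSV} is well suited to it because it uses the derivative of $F$ at every control value, and a resonance present at $u=0$ may disappear at another $u$. For systems satisfying the LARC we prove the following.
\begin{itemize}
\item[1-] If $G$ is solvable, then (\ref{disc}) is accessible exactly when the induced sampled system on $\fg/[\fg,\fg]$ satisfies the Kalman condition (Theorem \ref{solvable}).
\item[2-] If $G$ is compact, then (\ref{disc}) is controllable for every $T$ and every $U$ (Theorem \ref{compact}).
\item[3-] If $G$ is semisimple, the answer depends only on the simple ideals of $\fg$ (Theorem \ref{main}). For $\fg$ simple, the worst that can happen is shown below.
\end{itemize}
\begin{center}
\begin{tabular}{l|l}
$\fg$ & effect of sampling\\ \hline
compact, $\fsl(2,\R)$, $\fsl(2,\C)$ & accessibility is never lost\\
$\fso(n,1)$, $n\ge4$ & it can be lost, but the control always has some effect\\
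all others & a controllable system can become $g_{k+1}=g_k$
\end{tabular}
\end{center}
The last line is the hardest. We obtain it by constructing, in each of these real Lie algebras, an affine line that lies in a single elliptic adjoint orbit and generates the algebra. The construction uses the Hessenberg varieties of De Mari, Procesi and Shayman \cite{DPS}.

Section \ref{prelim} fixes the notation and recalls the results that we use. Section \ref{conditions} begins with general properties of $\fh_T$, continues with the three theorems, and ends with examples. The last example shows that the theorems cannot simply be combined through the Levi decomposition.

\section{Preliminaries}\label{prelim}

We identify $\fg$ with $T_eG$, with the bracket for which $\Ad(\exp X)=e^{\ad X}$, and we put
\[
\D_u=\D+\ad(Bu).
\]
The Lie algebra of $G\rtimes_\varphi\R$ is $\fg\oplus\R\delta$, where $[\delta,Y]=\D Y$. In this group,
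\begin{equation}\label{F}
F(u)=\exp\big(T(\delta+Bu)\big)\exp(-T\delta).
\end{equation}
Thus $F$ is defined and analytic on all of $\R^m$. If $G$ is semisimple or compact, every one-parameter group of automorphisms is inner. In that case $\D=\ad A$ for some $A\in\fg$, and (\ref{F}) holds with $A$ in place of $\delta$.

Following \cite{CSV}, let $\hat dF_u:\R^m\to\fg$ be the derivative of $F$ at $u$, right-translated to the identity. The formula for the derivative of the exponential gives
\begin{equation}\label{dF}
\hat dF_u=\Big(\int_0^Te^{s\D_u}\,ds\Big)B .
\end{equation}
Let $\fh_T$ be the smallest $e^{T\D}$-invariant subalgebra that contains $\im\hat dF_u$ for all $u\in\operatorname{int}U$. The system (\ref{disc}) is \emph{accessible} if, for every $g$, the set of points reachable from $g$ and the set of points from which $g$ is reachable have nonempty interior.

\begin{theorem}[{\cite[Section 3]{CSV}}]\label{CSV}
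The system (\ref{disc}) is accessible if, and only if, $\fh_T=\fg$.
\end{theorem}

\begin{definition}
Suppose that (\ref{cont}) satisfies the LARC. A period $T>0$ is \emph{pathological} if $\fh_T\ne\fg$. It is \emph{totally pathological} if moreover $\fh_T=0$, that is, if $F(u)=e$ for all $u$.
\end{definition}

A control-affine system on a connected manifold is controllable if its drift is recurrent, its vector fields are bracket generating, and $0$ is interior to the control range \cite[Chapter 4]{Jur}. We need the following special case.

\begin{proposition}\label{recurrent}
If (\ref{cont}) satisfies the LARC and $\varphi_T=\mathrm{id}$ for some $T>0$, then (\ref{cont}) is controllable, for every choice of $U$.
\end{proposition}

We use the structure theory of semisimple Lie algebras as presented in \cite{Knapp}. We also use the fact that if countably many algebraic sets cover $\R^m$, then one of them is $\R^m$.

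\section{Conditions for Accessibility under Sampling}\label{conditions}

\begin{lemma}\label{basic}
The subalgebra $\fh_T$ has the following properties.
\begin{itemize}
\item[1-] For every $u\in\R^m$, it contains $\im\hat dF_u$ and is invariant under $e^{T\D_u}$.
\item[2-] It depends only on $(\fg,\D,B)$ and $T$. In the quotient by a $\D$-invariant ideal, the images of $\fl$ and $\fh_T$ are the corresponding subalgebras for the induced pair $(\D,B)$.
\item[3-] $\fh_{kT}\subset\fh_T\subset\fl$ for every integer $k\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
The inclusion $\im\hat dF_u\subset\fh_T$ extends to all $u$ by analyticity. Hence the curve $t\mapsto F(tu)$, which starts at $e$, stays in the connected subgroup with Lie algebra $\fh_T$. Since $e^{T\D_u}=\Ad(F(u))e^{T\D}$, item 1 follows.

The algebra $\fl$ is generated by the vectors $\D^jBv$, and $\fh_T$ by the vectors $e^{jT\D}\hat dF_u(v)$, with $j\ge0$ and $u,v\in\R^m$. Together with (\ref{dF}), this gives item 2 and $\fh_T\subset\fl$. The remaining inclusion follows from item 1 and $\int_0^{kT}e^{s\D_u}ds=\sum_{j=0}^{k-1}e^{jT\D_u}\int_0^Te^{s\D_u}ds$.
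\end{proof}

By item 2, we may compute $\fh_T$ in any convenient group. Call $u\in\R^m$ \emph{resonant} if two distinct elements of $\operatorname{spec}(\D_u)\cup\{0\}$ differ by an element of $\frac{2\pi i}{T}\Z$. The next lemma is the argument of \cite{KHN}, applied at an arbitrary control value.

\begin{lemma}\label{nonres}
If some $u\in\R^m$ is not resonant, then $\fh_T=\fl$.
\end{lemma}

\begin{proof}
The function $z\mapsto e^{Tz}$ is injective on $\operatorname{spec}(\D_u)$ and has no critical points. So $\D_u$ is a polynomial in $e^{T\D_u}$, and it preserves $\fh_T$. The integral in (\ref{dF}) then preserves $\fh_T$ as well. It is invertible, since no nonzero eigenvalue of $\D_u$ lies in $\frac{2\pi i}T\Z$. Hence $\im B\subset\fh_T$, and $\D=\D_u-\ad(Bu)$ preserves $\fh_T$. Thus $\fl\subset\fh_T$.
\end{proof}

On $\R^n$ the ad-rank condition is the Kalman condition, which does not prevent pathological periods. Semisimple groups behave differently.

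\begin{corollary}\label{adrank}
If $G$ is semisimple and (\ref{cont}) satisfies the ad-rank condition, then no period is pathological.
\end{corollary}

\begin{proof}
The hypothesis gives $\im B+[A,\fg]=\fg$. So $(g,u)\mapsto\Ad(g)(A+Bu)$ is a submersion at $(e,0)$. For every $t$ near $1$, some $\D_u$ is therefore conjugate to $t\D$. For all but countably many $t$, this $u$ is not resonant.
\end{proof}

\subsection{Main results}

\noindent{\bf Solvable groups.} In this case we can find the pathological periods of each system. Denote by $\bar\D$ and $\bar B$ the maps induced on $\fg/[\fg,\fg]$.

\begin{theorem}\label{solvable}
Let $G$ be solvable and suppose that (\ref{cont}) satisfies the LARC. Then (\ref{disc}) is accessible if, and only if, the pair $\big(e^{T\bar\D},\int_0^Te^{s\bar\D}\bar B\,ds\big)$ satisfies the Kalman rank condition on $\fg/[\fg,\fg]$.
\end{theorem}

\begin{proof}
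By Lemma \ref{basic}, the Kalman condition says that $\fh_T+[\fg,\fg]=\fg$, so it is necessary. For the converse we complexify. By analytic continuation, $(\fh_T)_\C$ is invariant under $e^{T\D_u}$ for all $u\in\C^m$. It therefore suffices to prove the following claim.

\emph{Let $\fs$ be a complex solvable Lie algebra, with a derivation $\D$ and a linear map $B:\C^m\to\fs$ satisfying the LARC. If a subalgebra $\fh$ is invariant under all $e^{T\D_u}$ and $\fh+[\fs,\fs]=\fs$, then $\fh=\fs$.}

We use induction on $\dim\fs$, the abelian case being trivial. Lie's theorem, applied to $\fs\rtimes\C\D$, gives $0\ne Z\in[\fs,\fs]$ with
\[
\D Z=\nu Z,\qquad [X,Z]=\alpha(X)Z\quad(X\in\fs),
\]
where $\alpha$ vanishes on $[\fs,\fs]+\D\fs$. The claim for $\fs/\C Z$ yields $\fh+\C Z=\fs$. Suppose that $\fh\ne\fs$, and let $\xi$ be the functional with kernel $\fh$ and $\xi(Z)=1$. Then $\xi$ belongs to the space $\mathcal Z$ of functionals $\eta$ such that
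\[
\eta([X,Y])=\alpha(X)\eta(Y)-\alpha(Y)\eta(X)\qquad (X,Y\in\fs).
\]
In particular $\alpha\ne0$, because $Z\in[\fs,\fs]$. The space $\mathcal Z$ contains $\alpha$ and is invariant under $\eta\mapsto\eta\D$. The kernel of each of its elements is a subalgebra. Put $a(u)=\alpha(Bu)$. Since $\ker\alpha$ is $\D$-invariant, the LARC gives $a\ne0$. We have
\begin{equation}\label{eta}
\eta\D_u=\eta\D+a(u)\eta-\eta(Bu)\alpha\quad(\eta\in\mathcal Z),
\qquad
\xi e^{T\D_u}=e^{T(\nu+a(u))}\xi .
\end{equation}

An eigenspace of $e^{T\D}$ is a sum of eigenspaces of $\D$. Taking $u=0$, we can thus write $\xi=\sum_k\xi_k$, where $\xi_k\in\mathcal Z$, $\xi_k\D=\nu_k\xi_k$, and the $\nu_k$ are distinct numbers with $e^{T\nu_k}=e^{T\nu}$. On the dense open set where $e^{T(\nu+a(u))}\ne1$, define
\[
t_k(u)=\frac{\xi_k(Bu)}{\nu_k+a(u)} .
\]
By (\ref{eta}) and $\alpha\D_u=0$, composition with $\D_u$ multiplies $\xi_k-t_k(u)\alpha$ by $\nu_k+a(u)$. Hence composition with $e^{T\D_u}$ multiplies
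\[
\xi-\sum_k\big(\xi_k-t_k(u)\alpha\big)=\Big(\sum_kt_k(u)\Big)\alpha
\]
by a number different from $1$. But it fixes $\alpha$. Therefore $\sum_kt_k=0$.

The denominators of the $t_k$ vanish on disjoint hyperplanes, so no $t_k$ has a pole. Each $t_k$ is then constant, and $\xi_k(Bu)=t_k(\nu_k+a(u))$ for all $u$. In particular $t_k\nu_k=0$. It follows that $\eta_k=\xi_k-t_k\alpha\in\mathcal Z$ satisfies $\eta_k\D=\nu_k\eta_k$ and $\eta_kB=0$. The LARC forces $\eta_k=0$. So $\xi$ is a multiple of $\alpha$, which contradicts $\xi(Z)=1$.
\end{proof}

\noindent{\bf Compact groups.} Here no condition on $T$ is needed.

\begin{theorem}\label{compact}
Suppose that $\fg$ has an invariant inner product and that $\D=\ad A$, as is always the case when $G$ is compact. Then $\fh_T=\fl$ for every $T>0$. If $G$ is compact and (\ref{cont}) satisfies the LARC, then (\ref{disc}) is controllable.
\end{theorem}

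\begin{proof}
Let $P$ be the orthogonal projection onto $\fh_T$. The formula $\rho(X)Q=[\ad X,Q]$ defines a representation of $\fg$ on $\operatorname{End}(\fg)$ by skew-symmetric operators. Put $S_u=\rho(A+Bu)$ and $\omega=2\pi/T$. The orthogonal map $e^{T\D_u}$ preserves $\fh_T$, so $e^{TS_u}P=P$. Thus every $u\in\R^m$ satisfies, for some $n$,
\[
\prod_{|j|\le n}(S_u-ij\omega)\,P=0 .
\]
These equations are polynomial in $u$, so a single $n$ works for all $u$. Consequently $\|S_u^kP\|\le(n\omega)^k\|P\|$. A bounded polynomial is constant, and hence $S_u^kP=S_0^kP$ for all $k$ and $u$. Therefore
\[
\rho(Bu)S_0^kP=S_u^{k+1}P-S_0^{k+1}P=0 .
\]
The elements of $\fg$ that annihilate all $S_0^kP$, $k\ge0$, form a $\D$-invariant subalgebra. It contains $\im B$, and so it contains $\fl$. In particular, $\fh_T$ is an ideal of $\fl$.

Let $\fq$ be the orthogonal complement of $\fh_T$ in $\fl$. It is also an ideal of $\fl$, so $\langle[A,X],Y\rangle=\langle A,[X,Y]\rangle=0$ for $X\in\fh_T$ and $Y\in\fq$. Both ideals are thus invariant under $\D$, and hence under every $\D_u$. Let $B'$ be the $\fq$-component of $B$. By (\ref{dF}), $\int_0^Te^{s\D_u}B'v\,ds=0$ for all $u,v$. Taking the inner product with $A+Bu$, which is fixed by $e^{s\D_u}$, we obtain $\langle B'v,A+Bu\rangle=0$. The choices $u=0$ and $u=v$ give $B'v=0$. So $\im B\subset\fh_T$, and $\fh_T=\fl$.

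Now let $G$ be compact and $\fl=\fg$. Put $\Gamma=\{\exp T(A+Bu):u\in U\}$. The set reachable from $g$ in $k$ steps is $\Gamma^kg\exp(-kTA)$. By Theorem \ref{CSV} and Baire's theorem, some $\Gamma^k$ contains a set $xV$, where $V$ is an open neighborhood of $e$. By compactness, $x^{-j}\in V$ for some $j\ge1$. Then $\Gamma^{jk}\supset x^jV$ is a neighborhood of $e$, and some power of it equals $G$.
\end{proof}

\noindent{\bf Semisimple groups.} The next theorem is our main result.

\begin{theorem}\label{main}
Let $G$ be a nontrivial connected semisimple Lie group.
\begin{itemize}
\item[1-] Some system (\ref{cont}) on $G$ has a pathological period if, and only if, $\fg$ has a noncompact simple ideal isomorphic to neither $\fsl(2,\R)$ nor $\fsl(2,\C)$.
\item[2-] Some system (\ref{cont}) on $G$ has a totally pathological period if, and only if, no simple ideal of $\fg$ is compact or isomorphic to $\fso(n,1)$, $n\ge2$.
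\end{itemize}
In both items, when such a system exists, it can be chosen with $m=1$ and $\varphi_T=\mathrm{id}$, and controllable for every $U$.
\end{theorem}

The proof requires several lemmas. Recall that $\fso(2,1)\simeq\fsl(2,\R)$ and $\fso(3,1)\simeq\fsl(2,\C)$. The first lemma rests on a fact about $2\times2$ matrices due to Motzkin and Taussky \cite{MT}, whose short proof we include.

\begin{lemma}\label{sl2}
Suppose that every simple ideal of the semisimple algebra $\fg$ is $\fsl(2,\R)$ or $\fsl(2,\C)$, and that the LARC holds. Then $\fh_T=\fg$ for all $T$.
\end{lemma}

\begin{proof}
Let $X_j(u)$ be the components of $A+Bu$ in $\fg_\C=\fsl(2,\C)^r$, and let $q_j=-\det X_j$. We first show that no $q_j$ is the square of a polynomial. If $q_j=\ell^2$, then $\ell$ is affine, and the matrices $X_j(u)-\ell(u)I$, $u\in\C^m$, form an affine space of singular matrices. Its linear span also consists of singular matrices. In a linear space of singular $2\times2$ matrices, the nonzero elements have a common kernel or a common image. So all $X_j(u)$ preserve a line, contrary to the LARC.

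The eigenvalues of $\D_u$ are $0$ and $\pm2\sqrt{q_j(u)}$. A resonant $u$ therefore satisfies an equation
\[
q_j=c^2\qquad\text{or}\qquad(q_j-q_k+c^2)^2=4c^2q_j,\qquad\text{with }0\ne c\in\tfrac{\pi i}{2T}\Z .
\]
If every $u$ were resonant, one of these equations would hold identically, and $q_j$ would be a square. Hence Lemma \ref{nonres} applies.
\end{proof}

Our systems with pathological periods will be built from the following objects.

\begin{definition}
A pair $(A,Y)$ of elements of $\fg$ is \emph{periodic} if $e^{2\pi\ad A}=I$, $Y\in[A,\fg]$, and the system with $\D=\ad A$ and $Bu=uY$ satisfies the LARC.
\end{definition}

\begin{lemma}\label{lorentz}
Let $\fg=\fso(n,1)$. If $n\ge2$, no system has a totally pathological period. If $n\ge4$, there is a periodic pair with $\fh_{2\pi}\ne\fg$.
\end{lemma}

\begin{proof}
We work in $\mathrm{SO}_0(n,1)$ and write $(a\wedge b)v=\langle a,v\rangle b-\langle b,v\rangle a$, where $\langle\cdot,\cdot\rangle$ is the Lorentz form.

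Suppose that the LARC holds and $\fh_T=0$. Then the matrix $e^{T(A+Bu)}$ is constant. The characteristic polynomial of $A+Bu$ takes only countably many values, so it is constant too. It follows that every element of $\im B$ is nilpotent. Choose $0\ne N\in\im B$. Like every nonzero nilpotent element of $\fso(n,1)$, it has the form $a\wedge c$, with $\langle a,a\rangle=1$ and $\langle a,c\rangle=\langle c,c\rangle=0$.

Let $X=A+Bu$. The traces of $(X+tN)^2$ and $(X+tN)^4$ do not depend on $t$. The first gives $0=\tr(XN)=2\langle a,Xc\rangle$, which implies $NXN=0$. The coefficient of $t^2$ in the second then gives $0=\tr(X^2N^2)=\langle Xc,Xc\rangle$. Since $Xc$ is also orthogonal to the null vector $c$, it lies in $\R c$. Thus all $A+Bu$ preserve a line, contrary to the LARC.

Now let $n\ge4$, and take an orthogonal decomposition
\[
\R^{n,1}=\R e_0\oplus E_0\oplus E_1\oplus\dots\oplus E_r\oplus\R z,\qquad r\ge1 .
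\]
Here $\langle e_0,e_0\rangle=-1$, the $E_j$ are planes, and $z$ is a unit vector if $n$ is odd and $0$ if $n$ is even. Let $A$ annihilate $e_0$ and $z$, and generate rotations of speed $1$ on $E_0$ and of speed $3j$ on $E_j$, $j\ge1$. Choose a unit vector $x\in E_0$ and put $y=Ax$. Choose a unit vector $w\in E_1\oplus\dots\oplus E_r$ with all components nonzero. Define
\[
Y=x\wedge e_0+Y',\qquad Y'=x\wedge w-y\wedge Aw+Aw\wedge z .
\]
Then $Yx=e_0+w$, $Y(e_0+w)=0$ and $Yy=-Aw$. Hence $(A+uY)^2x=-x$ for all $u$, and $F(u)=e^{2\pi(A+uY)}$ fixes $x$. As $e^{2\pi A}=I$, the algebra $\fh_{2\pi}$ annihilates $x$ and is proper.

It remains to check that the pair is periodic. The spectral decomposition of $x\wedge e_0$ under $\ad A$ involves only the eigenvalues $\pm i$. That of $Y'$ involves only $\pm3ji$ and $\pm(3j\pm1)i$, with $j\ge1$. So $Y\in[A,\fg]$, and both $x\wedge e_0$ and $Y'$ lie in $\fl$. The space $\{v\perp e_0:v\wedge e_0\in\fl\}$ therefore contains $x$ and is invariant under $A$ and $Y'$. It contains $y$ and $Y'x=w$, hence all the $E_j$, and also $Y'Aw=|Aw|^2(y+z)$. So it equals $e_0^\perp$. The elements $v\wedge e_0$ generate $\fso(n,1)$, and thus $\fl=\fg$.
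\end{proof}

For the next two statements, let $\fg$ be a real simple Lie algebra with Killing form $\kappa$. Let $\theta$ be a Cartan involution, extended complex-linearly to $\fg_\C$, with $\theta=I$ if $\fg$ is compact. Let $\fk\subset\fg$ be its fixed algebra and $\ft\subset\fk$ a maximal abelian subspace. The centralizer $\fc$ of $\ft$ in $\fg_\C$ is a $\theta$-stable Cartan subalgebra \cite[Proposition 6.60]{Knapp}. Let $\Delta$ be its root system. No root vanishes on $\ft$.

Two roots $\alpha,\beta$ agree on $\ft$ only if $\beta\in\{\alpha,\theta\alpha\}$. Indeed, otherwise $\beta-\alpha$ and $\beta-\theta\alpha$ are nonzero and are not roots, which gives
\[
0\ge\langle\beta,\alpha+\theta\alpha\rangle=\langle\beta,\beta+\theta\beta\rangle=\tfrac12|\beta+\theta\beta|^2>0 .
\]

Call $A\in\ft$ \emph{separating} if $e^{2\pi\ad A}=I$ and distinct elements of $\{0\}\cup\Delta|_\ft$ take distinct values at $A$. The first condition defines a full lattice, because $\exp(\ad\ft)$ is a torus. The second excludes finitely many hyperplanes. So every nonempty open cone in $\ft$ contains a separating element.

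Choose root vectors with $\kappa(E_\alpha,E_{-\alpha})=1$, so that $H_\alpha=[E_\alpha,E_{-\alpha}]$ is dual to $\alpha$. For $N\in\fg_\C$, let $N_\alpha$ be the coefficient of $E_\alpha$ in $N$.

\begin{lemma}\label{generation}
Let $A$ be separating, and let $N\in\fg$ satisfy
\begin{itemize}
\item[(i)] $N_\alpha\ne0$ for all $\alpha\in\Delta$;
\item[(ii)] $N_\alpha N_{-\alpha}-N_{\theta\alpha}N_{-\theta\alpha}\ne0$ whenever $\theta\alpha\ne\alpha$ and $\alpha+\theta\alpha\notin\Delta$.
\end{itemize}
Then $(A,[N,A])$ is periodic. In particular, every real simple Lie algebra has a periodic pair.
\end{lemma}

\begin{proof}
It suffices to show that $\fl_\C$ contains every $E_\alpha$. It contains the components of $[N,A]$ in the eigenspaces of $\ad A$. This gives $E_\alpha\in\fl_\C$ when $\theta\alpha=\alpha$. When $\beta=\theta\alpha\ne\alpha$, it shows that $\fl_\C$ contains
\[
x=N_\alpha E_\alpha+N_\beta E_\beta,\qquad y=N_{-\alpha}E_{-\alpha}+N_{-\beta}E_{-\beta}.
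\]
Put $p=N_\alpha N_{-\alpha}$ and $q=N_\beta N_{-\beta}$. Since $\alpha-\beta$ is not a root, $[x,y]=pH_\alpha+qH_\beta$. As $|\alpha|=|\beta|$,
\[
(\alpha-\beta)([x,y])=\tfrac12(p-q)|\alpha-\beta|^2 .
\]
If $p\ne q$, the vectors $x$ and $[[x,y],x]$ therefore span $\C E_\alpha+\C E_\beta$.

If $p=q$, then $\gamma=\alpha+\beta$ is a root by (ii). It is fixed by $\theta$, so $E_\gamma\in\fl_\C$. The vector $z=[E_\gamma,y]$ is a nonzero element of $\C E_\alpha+\C E_\beta$. It is not a multiple of $x$, because $\kappa(z,y)=0$ and $\kappa(x,y)=2p\ne0$. Again $E_\alpha,E_\beta\in\fl_\C$.

Finally, the polynomials in (i) and (ii) are nonzero on $\fg_\C$, so their product does not vanish identically on $\fg$.
\end{proof}

If in addition $[N,[N,A]]=0$, then $A+u[N,A]=e^{u\ad N}A$, and every constant control produces a periodic motion. The next proposition shows when this can be arranged.

\begin{proposition}\label{line}
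Let $\fg$ be simple, noncompact, and not isomorphic to any $\fso(n,1)$. Then there is a periodic pair $(A,Y)$ such that $A+uY$ is conjugate to $A$ for all $u\in\R$. For this pair, $\fh_{2\pi}=0$.
\end{proposition}

\begin{proof}
Take a restricted root $\lambda$ of maximal length, relative to a maximal abelian subspace of $\ker(\theta+I)\cap\fg$, and let $H$ be its coroot. Every restricted root other than $\pm\lambda$ takes one of the values $0,\pm1$ at $H$. So $\ad H$ defines a grading
\[
\fg=\fg_{-2}\oplus\fg_{-1}\oplus\fg_0\oplus\fg_1\oplus\fg_2,\qquad\theta\fg_j=\fg_{-j},
\]
in which $\fg_2$ is the root space of $\lambda$. We have $\fg_1\ne0$. Otherwise the restricted root system, being irreducible, would be $\{\pm\lambda\}$, and this happens only for $\fso(n,1)$. For $0\ne M\in\fg_2$, the elements $M,H,\theta M$ span a copy of $\fsl(2,\R)$ \cite[Proposition 6.52]{Knapp}. Hence $\ad M$ is injective on $\fg_{-1}$. Put
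\[
\fm=\fg_{-1}\oplus\fg_0\oplus\fg_1\oplus\fg_2 .
\]
Then $\fm^\perp=\fg_2$, and $(\ad M)^2\fm=0$ for $M\in\fg_2$.

\medskip
\emph{Step 1: some separating element $A$ is conjugate under $\Int(\fg)$ to an element of $\fm$.}
Let $K\subset\Int(\fg)$ be the compact connected group with Lie algebra $\fk$. Choose $0\ne Z\in\fg_{-1}$, and consider the map
\[
K\times(\fk\cap\fm)\to\fk,\qquad(k,X)\mapsto kX,
\]
at the point $(e,Z+\theta Z)$. A vector of $\fk$ orthogonal to the image of the derivative has the form $M+\theta M$, with $M\in\fg_2$, and commutes with $Z+\theta Z$. The component of degree $1$ of this commutator is $[M,Z]$, so $M=0$. The map is thus a submersion at that point. The interior of its image is a nonempty $K$-invariant open cone. It meets $\ft$, and so it contains a separating element $A$, which we now fix.

\medskip
Let $\mathbf G=\Int(\fg_\C)$, and define
\[
\mathcal H=\{g\in\mathbf G:g^{-1}A\in\fm_\C\},\qquad
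\mathcal N=\{gM:g\in\mathcal H,\ M\in(\fg_2)_\C\}.
\]
Every $N\in\mathcal N$ satisfies $[N,[N,A]]=0$. We look for a real $N\in\mathcal N$ satisfying (i) and (ii).

Replacing the grading of $\fg_\C$ by a $\mathbf G$-conjugate one translates $\mathcal H$ on the right and leaves $\mathcal N$ unchanged. In Steps 2 and 3 we may therefore assume that $H\in\fc$, and we may replace $H$ by any Weyl conjugate. Call $\alpha(H)$ the degree of the root $\alpha$, and choose the positive roots to have nonnegative degree.

Each simple ideal of $\fg_\C$ has roots of degrees $1$ and $2$. Indeed, if there are two ideals, they are exchanged by complex conjugation, which preserves the original grading. The highest root of an ideal has degree $2$ and involves all of its simple roots. If one of these had degree $2$, all degrees in the ideal would be even. Hence \emph{every simple root has degree $0$ or $1$}.

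\medskip
\emph{Step 2: $\mathcal H$ is a connected complex manifold.}
This is the smoothness and connectedness of a regular semisimple Hessenberg variety \cite{DPS}. We give the proof in our case. The centralizer of $g^{-1}A$ is a Cartan subalgebra, whereas $\fm_\C^\perp$ consists of nilpotent elements. So they intersect trivially, that is, $[\fg_\C,g^{-1}A]+\fm_\C=\fg_\C$. Thus
\begin{equation}\label{submersion}
\mathbf G\to\fg_\C/\fm_\C,\qquad g\mapsto g^{-1}A+\fm_\C,
\end{equation}
is a submersion, and its zero set $\mathcal H$ is smooth.

Let $\mathbf P_0$ be the Borel subgroup defined by the positive roots. It preserves $\fm_\C$, so $\mathcal H/\mathbf P_0$ is a closed subvariety of the flag variety. This subvariety is invariant under the maximal torus with Lie algebra $\fc$. By Borel's fixed point theorem, each of its components contains a point $w\mathbf P_0$, with $w$ in the Weyl group. Let $\mathbf P_i$ be the parabolic subgroup generated by $\mathbf P_0$ and a simple reflection $s_i$. Its Lie algebra contains $w^{-1}A$ and lies in $\fm_\C$, since simple roots have degree at most $1$. Hence the connected set $w\mathbf P_i$ lies in $\mathcal H$, and it joins $w\mathbf P_0$ to $ws_i\mathbf P_0$. The $s_i$ generate the Weyl group, so $\mathcal H$ is connected.

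In particular, if finitely many polynomials are each not identically zero on $\mathcal N$, the same holds for their product.

\medskip
\emph{Step 3: none of the polynomials in (i) and (ii) vanishes identically on $\mathcal N$.}
Consider first $N_\alpha$. If $\alpha$ has degree $2$ for some Weyl conjugate of $H$, then $E_\alpha\in\mathcal N$. This covers every long root, since a long root is conjugate to the highest root of its ideal.

In the remaining case $\alpha$ is short, and its Weyl conjugates all have degree $0$ or $\pm1$. Choose a long root $\gamma$ with $\langle\alpha,\gamma\rangle>0$, and arrange that $\gamma$ has degree $2$. The root $\beta=s_\gamma\alpha=\alpha-\gamma$ has degree at least $-1$. For $g=e^{\ad E_\beta}$ we get $g^{-1}A\in A+\C E_\beta\subset\fm_\C$. So $gE_\gamma\in\mathcal N$, and its component along $E_\alpha$ is $[E_\beta,E_\gamma]\ne0$.

Now let $\alpha$ be as in (ii). Neither $\alpha+\theta\alpha$ nor $\alpha-\theta\alpha$ is a root or zero, so $\theta\alpha\perp\alpha$. We find $N\in\mathcal N$ with $N_\alpha N_{-\alpha}\ne0$ and $N_{\theta\alpha}=0$.

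If $\fg_\C$ has two simple ideals, then $\theta$ exchanges them. By what was just proved, some element of $\mathcal N$ has $N_\alpha N_{-\alpha}\ne0$. Its component in the ideal containing $E_\alpha$ also belongs to $\mathcal N$, and has the required properties.

If $\fg_\C$ is simple, then $\theta$ preserves the positive system defined by $iA$ and induces a nontrivial automorphism of the Dynkin diagram. So all roots have the same length, and we may assume that $\alpha$ has degree $2$. The elements of degrees $0$ and $1$ generate all positive root spaces, so those of degree $2$ are spanned by brackets of elements of degree $1$. Thus $\alpha=\alpha_1+\alpha_2$ for two roots of degree $1$. They define a subalgebra $\fs\simeq\fsl(3,\C)$, in which the matrix units $e_{12},e_{23},e_{13}$ correspond to $\alpha_1,\alpha_2,\alpha$. The root $\theta\alpha$ is not a root of $\fs$, being orthogonal to $\alpha$.

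Write $A=A'+A''$, where $A'=\operatorname{diag}(a_1,a_2,a_3)\in\fs$ and $A''\in\fc$ centralizes $\fs$. The $a_j$ are distinct. Let $N\in\fs$ be the matrix whose three rows all equal
\[
(a_2-a_3,\ a_3-a_1,\ a_1-a_2).
\]
It has rank one and trace zero, so $N=ge_{13}$ for some $g$ in the connected subgroup of $\mathbf G$ with Lie algebra $\fs$. Since $\tr(A'N)=0$, the $(3,1)$ entry of $g^{-1}A'$ vanishes. Therefore $g^{-1}A\in\fm_\C$ and $N\in\mathcal N$. All entries of $N$ are nonzero, so $N$ has the required properties.

\medskip
\emph{Step 4: passage to real points.}
Return to the original grading. Let $\Phi$ be the product of the polynomials in (i) and (ii). By Steps 2 and 3, $(g,M)\mapsto\Phi(gM)$ is a nonzero holomorphic function on the connected manifold $\mathcal H\times(\fg_2)_\C$. The subset $(\mathcal H\cap\Int(\fg))\times\fg_2$ is nonempty by Step 1. It is a totally real submanifold of maximal dimension, because (\ref{submersion}) is the complexification of a real submersion. The function cannot vanish identically on such a submanifold. So some $N\in\mathcal N\cap\fg$ satisfies (i) and (ii).

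By Lemma \ref{generation}, the pair $(A,Y)$ with $Y=[N,A]$ is periodic, and $A+uY=e^{u\ad N}A$. For $T=2\pi$ we obtain $\Ad(F(u))=I$. The center of $G$ is discrete and $F(0)=e$, so $F(u)=e$ for all $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We begin with necessity. Suppose that $\fg=\fg'\oplus\fg''$, where $\fg'$ is compact and $\fg''$ is a sum of copies of $\fsl(2,\R)$ and $\fsl(2,\C)$, and assume the LARC. By Lemma \ref{basic}, Theorem \ref{compact} and Lemma \ref{sl2}, $\fh_T$ projects onto both summands. Goursat's lemma gives
\[
\fg'/(\fh_T\cap\fg')\simeq\fg''/(\fh_T\cap\fg'').
\]
The two summands have no simple quotient in common, so $\fh_T=\fg$. This proves necessity in item 1. A totally pathological period remains so on each simple ideal. Hence necessity in item 2 follows from Theorem \ref{compact} and Lemma \ref{lorentz}.

For sufficiency, choose a periodic pair $(A_j,Y_j)$ in each simple ideal of $\fg$. Use Proposition \ref{line} when it applies, Lemma \ref{lorentz} for $\fso(n,1)$ with $n\ge4$, and Lemma \ref{generation} otherwise. Choose positive integers $k_j$ such that no two of the operators $k_j\ad A_j$ share a nonzero eigenvalue, and put
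\[
A=\sum_jk_jA_j,\qquad Y=\sum_jk_jY_j .
\]
Consider the system on $G$ in which $\varphi_t$ is conjugation by $\exp tA$ and $Bu=uY$. Each $k_jY_j$ is a sum of spectral components of $Y$ under $\ad A$, so it lies in $\fl$. Hence $\fl=\fg$. Moreover $\varphi_{2\pi}=\mathrm{id}$, and the system is controllable by Proposition \ref{recurrent}.

The projection of $\fh_{2\pi}$ to the $j$-th ideal is the algebra $\fh_{2\pi k_j}$ of the pair $(A_j,Y_j)$. By Lemma \ref{basic}, it lies in the algebra $\fh_{2\pi}$ of that pair. Under the condition of item 1, at least one of these projections is therefore proper. Under the condition of item 2, all of them are zero.
\end{proof}

\subsection{Examples}

\begin{example}
On $\mathrm{SL}(3,\R)$, define $A$ and $Y$ by
\[
A+uY=\begin{bmatrix}0&-1-u&0\\1-u&0&u\\0&-u&0\end{bmatrix}.
\]
The characteristic polynomial is $\lambda^3+\lambda$ for every $u$, so $e^{2\pi(A+uY)}=I$. The components of $Y$ in the eigenspaces of $(\ad A)^2$ are $-(e_{12}+e_{21})$ and $e_{23}-e_{32}$. The first, together with its image under $\ad A$, generates the upper left copy of $\fsl(2,\R)$. Brackets of this copy with the second give $e_{13},e_{23},e_{31},e_{32}$. So the LARC holds. The system
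\[
\dot g=Ag-gA+uYg
\]
is thus controllable with arbitrarily small controls, and its sampled version at $T=2\pi$ is $g_{k+1}=g_k$. By Theorem \ref{main}, no system on $\mathrm{SL}(2,\R)$ satisfying the LARC can even lose accessibility.
\end{example}

\begin{example}
Identify $\fso(3)$ with $(\R^3,\times)$, and take $A=e_3$, $Bu=ue_1$ and $T=2\pi$. Then $\varphi_T=\mathrm{id}$ and $\hat dF_0=0$. The linearization of (\ref{disc}) at the identity is not affected by the control, so the discrete ad-rank condition of \cite{CSV} fails. Nevertheless, the sampled system is controllable on $\mathrm{SO}(3)$ by Theorem \ref{compact}.
\end{example}

\begin{example}
On the Heisenberg algebra, with $[X_1,X_2]=X_3$, let $\D X_1=X_2$, $\D X_2=-X_1$, $\D X_3=0$ and $Bu=uX_1$. The abelianization is the harmonic oscillator. By Theorem \ref{solvable}, the pathological periods are exactly the positive integer multiples of $\pi$.

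The same theorem shows that a solvable group with $\dim\fg/[\fg,\fg]=1$ has no pathological periods. This applies to the connected affine group of the line. It also applies to $\mathrm{SE}(2)$, even though its subgroup of translations $\R^2$ does have such periods.
\end{example}

\begin{example}\label{mixed}
Let $G=\mathrm{SO}(3)\ltimes\C^3$, acting on $\C^3$ by affine maps. This group is perfect and its Levi factor is compact. Put $y(u)=e_3+ue_1$, and consider the affine vector fields
\[
X(u):\ v\longmapsto y(u)\times v+i\big(v-y(u)\big).
\]
Let $\varphi_t$ be conjugation by the flow of $X(0)$, and let $Bu=X(u)-X(0)\in\fg$. The time-$2\pi$ map of $X(u)$ is the linear rotation by the angle $2\pi|y(u)|$ about $y(u)$. Hence $\fh_{2\pi}\subset\fso(3)$.

However, the LARC holds. The algebra $\fl$ projects onto $\fso(3)$. So $\fl\cap\C^3$ is invariant under $\fso(3)$ and under multiplication by $i$, and it equals $0$ or $\C^3$. In the first case $\fl$ would be a Levi subalgebra, whose vector fields have exactly one common zero. All $X(u)$ normalize $\fl$, so they would vanish at that point. This is impossible, since for $u\ne0$ the only zero of $X(u)$ is $y(u)$. Thus $2\pi$ is pathological, although it is not so for the abelianization or for the Levi quotient.
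\end{example}

\section{Conclusion}

We compared the accessibility subalgebra of \cite{CSV} with its continuous-time counterpart at every sampling period, including the resonant ones. Under the LARC, the comparison reduces on solvable groups to a Kalman test on the abelianization, and on compact groups the two subalgebras always agree. Among semisimple groups, we determined those on which sampling can destroy accessibility and those on which it can remove the control entirely.

Two problems are not settled here. For a semisimple group that admits pathological periods, Lemma \ref{nonres} and Corollary \ref{adrank} give necessary conditions for a system to have one, but we do not describe all such systems. We also do not classify the noncompact groups in which both the radical and the Levi factor are nontrivial. Example \ref{mixed} shows that the action of one on the other must enter that classification.

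\end{document}
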